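# Exact Limits of Frequency-Dependent Switching Control for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-dependent switching control keeps one controller per frequency range and tries to activate the one whose range dominates the disturbance. This paper determines how well any causal law can make that selection. The index is the worst-case fraction of disturbance energy that arrives while a wrong controller is active, over finite-energy disturbances with at most a fraction $\epsilon$ of their energy out of band. For two ranges with a common edge and $\epsilon\le 1/2$, the optimal value is exactly $\frac14+\frac12\sqrt{\epsilon(1-\epsilon)}$. For the two ranges $|\omega|\le a$ and $|\omega|\ge b>a$, it is asymptotic, as $\epsilon\to0$, to an explicit constant times $\epsilon^\theta/\ln(1/\epsilon)$, where $\theta=\frac2\pi\arcsin\frac{b-a}{b+a}$. Both values are approached by laws that observe the disturbance and are tuned to $\epsilon$. No single law has an error that vanishes with $\epsilon$ on two ranges. In the separated case, the same rate governs how closely a causal controller can reproduce the outputs of two stabilizing gains whose closed-loop transfer matrices differ at $s=\sqrt{ab}$.

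## I. Introduction

Disturbance attenuation in the $H_\infty$ sense [1] protects a system against all finite-energy inputs alike. When the disturbance is known to lie in a given frequency range, the generalized Kalman–Yakubovich–Popov (gKYP) lemma [2] yields controllers that do much better in that range, often at a high cost outside it.

Zhang, Heiland, Benner and Du [3] proposed to avoid this cost by frequency-dependent switching control (FDSC). Several gKYP gains are designed, and an instantaneous power function of the state and its derivative selects among them. Their performance bound weights each gain by an activation ratio $\beta_i$. They argue that $\beta_i$ grows with the dominance degree $\alpha_i$ of the corresponding range, and that the switched loop mimics the in-band loop as $\alpha_i\to1$ [3, Theorem 1 and Remark 5]. They also suggest switching on accumulated energy instead of power [3, Remark 6]. This raises the question of how large $\beta_i$ can be made, by any law, for a given $\alpha_i$.

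We know of no earlier answer. Later work on finite-frequency methods for time-varying and nonlinear loops [4], [5] analyzes a given system. Shamma [6] proved a qualitative waterbed effect for nonlinear plants, which concerns gains rather than selection. The closest quantitative results concern causal approximation of ideal filters [7], bounded extremal problems in Hardy spaces [8], and power laws in analytic continuation [9]. None of them treats switching laws. Exact band limitation makes a signal predictable from its past [10], which might suggest that perfect selection is possible in the limit $\alpha_i\to1$.

In this paper, we solve the selection problem for two adjacent ranges, and asymptotically for a separated low/high pair. With adjacent ranges, no causal law can guarantee the right controller for more than three quarters of the energy on both ranges, however close the dominance degree is to one. With a gap, the optimal error tends to zero, but more slowly than the out-of-band energy, and only if the law is retuned as $\alpha_i\to1$. Laws based on accumulated energy are optimal in both cases. These are worst-case statements about selection and about mimicking given controllers. They are not lower bounds on the $L_2$ gain itself.

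Several tools are borrowed. The lower bounds use the two-point method of optimal recovery [11] and the geometry of two subspaces [12]. Selecting the smallest of several monitoring signals is the principle of supervisory control [13]. The closed-loop realization follows the idea of [14].

Section II states the problem, and Section III contains the results and proofs. Section IV evaluates them on the benchmark of [3]. Section V concludes.

*Notations:* Signals are real and belong to $L_2(\mathbb R;\mathbb R^{n_d})$, with norm $\|\cdot\|$ and transform $\hat f(s)=\int f(t)e^{-st}dt$. The operator $P_t$ truncates to $(-\infty,t]$. For a symmetric frequency set $\Omega$, $\bar\Omega$ is its complement, $\Pi_\Omega$ is the ideal filter, and $\|f\|_\Omega=\|\Pi_\Omega f\|$. For a weight $w$, $\|f\|_w^2=\frac1{2\pi}\int w|\hat f(\jmath\omega)|^2d\omega$. Hardy spaces $H_p$ refer to the right half-plane. For a matrix, $|\cdot|$ is the largest singular value.

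## II. Preliminaries and Problem Statements

### A. Frequency-dominated signals

A *frequency range* is a set $\{\omega:\varpi_1\le|\omega|\le\varpi_2\}$ with $0\le\varpi_1<\varpi_2\le\infty$. This covers the low-, middle- and high-frequency (LF, MF, HF) cases. We fix ranges $\Omega_1,\dots,\Omega_I$ with disjoint interiors and call two of them *adjacent* if they share an edge. A signal $f$ is *limited to* $\Omega$ if $\Pi_\Omega f=f$.

**Definition 1 (Dominance).** A *disturbance* is a nonzero signal that vanishes for $t<0$. Its dominance degree is $\alpha_i(d)=\|d\|^2_{\Omega_i}/\|d\|^2$. For $0<\epsilon<1$, $\mathcal D_i(\epsilon)$ is the set of disturbances with $\alpha_i(d)\ge1-\epsilon$.

### B. Revisit of frequency-dependent switching control

Consider the plant

$$\dot x=Ax+B_1d+B_2u,\qquad z=Cx+D_1d+D_2u,\qquad x(0)=0, \tag{1}$$

and gains $K_i$ for which $A_i=A+B_2K_i$ is Hurwitz. Let $G_i$ be the transfer matrix from $d$ to $z$ under $u=K_ix$. The scheme of [3] applies $u=K_{\sigma(t)}x$, where $\sigma(t)$ maximizes one of $I$ quadratic forms in $(\dot x(t),x(t))$. Whenever this loop is well posed, $\sigma$ is a causal function of $d$. We allow every such function.

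**Definition 2 (Switching Law).** A *switching law* $\sigma$ assigns to each disturbance $d$ a measurable function $\sigma_d:[0,\infty)\to\{1,\dots,I\}$, such that $d=d'$ a.e. on $[0,T]$ implies $\sigma_d=\sigma_{d'}$ a.e. on $[0,T]$. Its activation ratios and errors are

$$\beta_i(d)=\frac{1}{\|d\|^2}\int_{\{\sigma_d=i\}}|d|^2dt,\qquad e_i(\sigma,\epsilon)=\sup_{d\in\mathcal D_i(\epsilon)}\big(1-\beta_i(d)\big).$$

The *error floor* is $e_i(\sigma,0)=\lim_{\epsilon\downarrow0}e_i(\sigma,\epsilon)$.

In [3], $\beta_i$ is written as a ratio of times. It enters the performance proof through the identity $\sum_i\gamma_i^2\int_{\{\sigma=i\}}|d|^2dt=\sum_i\beta_i\gamma_i^2\|d\|^2$, where $\gamma_i$ is the performance level of mode $i$. This identity is exact for the energy ratio used here.

Definition 2 includes laws with hysteresis, dwell time or unlimited memory. The laws constructed below use $d$ directly. This needs no measurements beyond $x$ and $\dot x$ when $B_1$ has full column rank, since $B_1d=\dot x-Ax-B_2u$.

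### C. Problem statement

- **(P.1)** Determine the optimal error $e^*(\epsilon)=\inf_\sigma\max_ie_i(\sigma,\epsilon)$.
- **(P.2)** Determine which error floors a single law can have.
- **(P.3)** Determine how closely a causal controller can reproduce $G_id$ for $d\in\mathcal D_i(\epsilon)$.

## III. Limits of Frequency-Dependent Switching

### A. Signals with a common past

**Lemma 1.** Let $f_1,f_2$ be signals with $P_0f_1=P_0f_2=y$. For $i=1,2$, let $n_i\ge\|f_i\|^2$ and $\|f_i\|^2_{\bar\Omega_i}<\epsilon_in_i$. Then every switching law satisfies

$$n_1e_1(\sigma,\epsilon_1)+n_2e_2(\sigma,\epsilon_2)\ge\|y\|^2. \tag{2}$$

If $f_i$ is limited to $\Omega_i$, one may take $\epsilon_i=0$ in (2).

*Proof.* Choose $g_i$ limited to $\Omega_i$ with $\|g_i\|^2=n_i-\|f_i\|^2$. Let $d_i^T$ be the delay by $T$ of

$$(f_i-P_{-T}f_i)+\big(g_i(\cdot-T)-P_0[g_i(\cdot-T)]\big).$$

As $T\to\infty$, the two subtracted terms tend to zero in norm, and $g_i(\cdot-T)$ tends to zero weakly. Hence $\|d_i^T\|^2\to n_i$ and $\|d_i^T\|_{\bar\Omega_i}\to\|f_i\|_{\bar\Omega_i}$. So $d_i^T\in\mathcal D_i(\epsilon_i)$ for large $T$.

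Both disturbances equal $y(\cdot-T)$ on $[0,T]$. The law therefore makes the same choices for both on that interval, and each choice is wrong for at least one of them. Letting $T\to\infty$ gives (2). The last claim follows by letting $\epsilon_i\downarrow0$. ∎

**Proposition 1.** If $e_i(\sigma,0)=0$ for some $i$, then $e_j(\sigma,\epsilon)=1$ for every $j\ne i$ and every $\epsilon>0$.

*Proof.* Take $i=1$ and $j=2$. The truncations $P_0f$ of signals limited to $\Omega_1$ are dense in $L_2(-\infty,0)$. Indeed, a signal supported in $t<0$ and orthogonal to them has a spectrum that vanishes on $\Omega_1$. It is then zero by the boundary uniqueness theorem for $H_2$ [15, Ch. II].

Shifting a nonzero signal limited to $\Omega_2$ far to the left and truncating it gives a signal supported in $t<0$ with less than a fraction $\epsilon$ of its energy outside $\Omega_2$. By density, there is an $f_1$ limited to $\Omega_1$ for which $f_2=P_0f_1$ has the same property. Apply (2) with $\epsilon_1=0$ and $n_i=\|f_i\|^2$. ∎

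### B. Frequency-selective functions and switching logic

A *weight* is an even measurable function $w$ that is bounded and bounded away from zero. It has a real spectral factor $W$ with $W,W^{-1}\in H_\infty$ and $|W(\jmath\omega)|^2=w(\omega)$ [15, Ch. II].

**Definition 3 (Selective Weights).** A pair of weights $(w_1,w_2)$ is *selective* if

$$\|P_0f_1\|^2\le\|f_1\|_{w_1}^2+\|f_2\|_{w_2}^2\quad\text{whenever }P_0f_1=P_0f_2.$$

For a disturbance $d$, we define the energy functions $E(t)=\|P_td\|^2$ and $S_i(t)=\|P_tW_id\|^2$.

These functions are causal, continuous and nondecreasing, and $S_i(\infty)=\|d\|_{w_i}^2$. The signal $f_i=W_i^{-1}P_tW_id$ agrees with $d$ up to time $t$ and has $\|f_i\|^2_{w_i}=S_i(t)$. By shift invariance, a selective pair therefore satisfies

$$E(t)\le S_1(t)+S_2(t)\qquad\text{for all }d\text{ and }t. \tag{3}$$

**Lemma 2.** The following statements hold.

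1) Let $w_1,\dots,w_I$ be pairwise selective, and let
$$\sigma(t)=\arg\min_iS_i(t), \tag{4}$$
with ties resolved by the smallest index. Then $\bar t_i=\sup(\{0\}\cup\{t:\sigma(t)\ne i\})$ satisfies $E(\bar t_i)\le2\|d\|^2_{w_i}$.

2) Let $I=2$, let $(w_1,w_2)$ be selective, and let $\delta>0$. There is a switching law such that, for every $d$,
$$\int_{\{\sigma\ne i\}}|d|^2dt\le\|d\|^2_{w_i}+\delta\|d\|^2,\qquad i=1,2.$$

*Proof of statement 1).* If $\sigma(t)=j\ne i$, then $E(t)\le S_i(t)+S_j(t)\le2S_i(\infty)$. The claim follows by continuity of $E$.

*Proof of statement 2).* Following Skorokhod's reflection, put

$$\Lambda(t)=\max_{0\le t'\le t}\big(E(t')-S_1(t')\big).$$

This function is nondecreasing, $\Lambda(0)=0$, and its increments do not exceed those of $E$. By its definition and (3),

$$E-\Lambda\le S_1,\qquad\Lambda\le S_2.$$

Fix $q>1$ with $1-q^{-2}\le\delta$. For $l\in\mathbb Z$, let $t_l$ be the first time at which $E=q^l$, with $t_l=\infty$ if there is none. Set $\sigma=1$ while $E=0$. On $[t_l,t_{l+1})$, set $\sigma=1$ while

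$$E(t)<q^l+\Lambda(t_l)-\Lambda(t_{l-1}),$$

and set $\sigma=2$ afterwards. This rule is causal. The quota $\Lambda(t_l)-\Lambda(t_{l-1})$ is at most $q^l-q^{l-1}<q^{l+1}-q^l$, so it is used in full on every completed interval.

Let $m$ be the largest index with $t_m<\infty$, and let $L=\int_{\{\sigma=1\}}|d|^2dt$. Summing the quotas gives $\Lambda(t_{m-1})\le L\le\Lambda(t_m)$. Hence $L\le S_2(\infty)$. Since $\|d\|^2\le q^{m+1}$, we also have

$$\|d\|^2-L\le\|d\|^2-q^{m-1}+S_1(t_{m-1})\le\delta\|d\|^2+S_1(\infty).\qquad∎$$

### C. Adjacent ranges

**Theorem 1.** Let $I=2$, and let $\Omega_1,\Omega_2$ be adjacent.

1) For $0<\epsilon\le1/2$,
$$e^*(\epsilon)=\frac14+\frac12\sqrt{\epsilon(1-\epsilon)}. \tag{5}$$

2) Every switching law satisfies $\sqrt{e_1(\sigma,0)}+\sqrt{e_2(\sigma,0)}\ge1$. Conversely, for positive $\lambda_1,\lambda_2$ with sum one and for $\delta>0$, some law has $e_i(\sigma,0)\le\lambda_i^2+\delta$ for $i=1,2$.

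The lower bounds use narrow-band signals at the common edge $\varpi$. We may assume that $\Omega_1$ lies below it.

**Lemma 3.** Let $0<\psi<\pi/2$. There are sequences of signals $p_-$ and $p_+$, supported in $t<0$ and $t>0$ respectively, along which $\|p_\pm\|\to1$ and $\|v_i\|_{\bar\Omega_i}\to0$, where

$$v_1=\cos\psi\,p_-+\sin\psi\,p_+,\qquad v_2=\sin\psi\,p_--\cos\psi\,p_+ .$$

Given a stable real rational matrix $\Delta$, we can also arrange that $\|P_0\Delta p_-\|\to|\Delta(\jmath\varpi)|$.

*Proof.* We first work with complex scalar signals. Let $\Pi_-$ be the projection onto negative frequencies. By the Hartman–Wintner theorem [16, Ch. 7], a Toeplitz operator with a bounded real symbol has as its spectrum the interval between the essential infimum and supremum of the symbol. Through the Cayley transform, this shows that $P_0\Pi_-P_0$ has spectrum $[0,1]$ on $L_2(-\infty,0)$.

Choose a sequence of unit vectors $p_-$ in that space with $P_0\Pi_-p_--\cos^2\!\psi\,p_-\to0$, and put

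$$p_+=\frac{\Pi_-p_--P_0\Pi_-p_-}{\cos\psi\sin\psi}.$$

Since $\|\Pi_-p_-\|^2\to\cos^2\psi$, we have $\|p_+\|\to1$. Moreover,

$$v_1=\frac{\Pi_-p_-}{\cos\psi}+o(1),\qquad v_2=\frac{p_--\Pi_-p_-}{\sin\psi}+o(1).$$

Now take a unit vector $\xi\in\mathbb C^{n_d}$ with $|\Delta(\jmath\varpi)\xi|=|\Delta(\jmath\varpi)|$, and define

$$(M_\nu v)(t)=\sqrt{2\nu}\,\mathrm{Re}\big(v(\nu t)e^{\jmath\varpi t}\xi\big).$$

This real-linear map commutes with $P_0$. For fixed $v$ and $\nu\downarrow0$, the spectrum of $M_\nu v$ concentrates at $\pm\varpi$. Consequently,

$$\|M_\nu v\|\to\|v\|,\qquad\|M_\nu v\|_{\Omega_1}\to\|\Pi_-v\|,\qquad\|M_\nu v\|_{\Omega_2}\to\|v-\Pi_-v\|.$$

By continuity of $\Delta$ at $\pm\jmath\varpi$, applying $\Delta$ replaces $\xi$ by $\Delta(\jmath\varpi)\xi$, up to a vanishing error. Apply $M_\nu$ to $p_\pm$ and take a diagonal sequence. ∎

*Proof of Theorem 1.* For $\zeta\ge0$ with $\zeta<\pi/4$ and $\sin^2\zeta<\epsilon$, put

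$$f_1=\frac{\cos\zeta\,v_1+\sin\zeta\,v_2}{\cos(\psi-\zeta)},\qquad f_2=\frac{\sin\zeta\,v_1+\cos\zeta\,v_2}{\sin(\psi+\zeta)}. \tag{6}$$

Both signals have the past $p_-$. Both numerators have norm tending to one, and the out-of-band fraction of each tends to $\sin^2\zeta$. Lemma 1 gives

$$\frac{e_1(\sigma,\epsilon)}{\cos^2(\psi-\zeta)}+\frac{e_2(\sigma,\epsilon)}{\sin^2(\psi+\zeta)}\ge1.$$

Taking $\psi=\pi/4$ and $\sin^2\zeta\uparrow\epsilon$ yields $e_1+e_2\ge\frac12+\sqrt{\epsilon(1-\epsilon)}$, which is the lower bound in (5). Taking $\zeta=0$, letting $\epsilon\downarrow0$ and minimizing over $\psi$ yields the inequality in statement 2).

For the upper bounds, let

$$\tau=\frac{\sqrt{1-\epsilon}}{\sqrt{1-\epsilon}+\sqrt\epsilon}\ge\frac12,\qquad w_i=\begin{cases}\lambda_i^2/\tau&\text{on }\Omega_i,\\ \lambda_i^2/(1-\tau)&\text{on }\bar\Omega_i.\end{cases}$$

Then $\lambda_1^2/w_1+\lambda_2^2/w_2\le1$ almost everywhere. By the Cauchy–Schwarz inequality,

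$$\|\lambda_1f_1+\lambda_2f_2\|^2\le\|f_1\|_{w_1}^2+\|f_2\|^2_{w_2}.$$

If $f_1$ and $f_2$ have a common past, then $\lambda_1f_1+\lambda_2f_2$ has it too. So the pair is selective. For $d\in\mathcal D_i(\epsilon)$,

$$\frac{\|d\|^2_{w_i}}{\|d\|^2}\le\lambda_i^2\Big(\frac{1-\epsilon}{\tau}+\frac{\epsilon}{1-\tau}\Big)=\lambda_i^2\big(1+2\sqrt{\epsilon(1-\epsilon)}\big).$$

Statement 2) of Lemma 2 now gives (5) when $\lambda_i=1/2$. It gives the converse in statement 2) when $\epsilon$ is small. ∎

**Remark 1.** The value $1/4$ is the square of the classical distance $1/2$ between an ideal filter and $H_\infty$. The upper bound uses only that the two frequency sets do not overlap, so it also applies to unions of ranges.

### D. Separated ranges

Let $\Omega_1=\{|\omega|\le a\}$ and $\Omega_2=\{|\omega|\ge b\}$ with $0<a<b$. Denote the gap by $\Omega_0$, and put

$$\theta=\frac2\pi\arcsin\frac{b-a}{b+a},\qquad c_\theta=\frac{2^\theta}{4\,\theta^\theta(1-\theta)^{1-\theta}\sin\pi\theta},\qquad\rho(\epsilon)=\frac{c_\theta\,\epsilon^\theta}{\ln(1/\epsilon)}.$$

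**Theorem 2.** For these two ranges, the following statements hold.

1) As $\epsilon\to0$, $e^*(\epsilon)=(1+o(1))\rho(\epsilon)$.

2) For $r\ge0$,
$$\lim_{\epsilon\to0}\ \inf_\sigma\big[\epsilon^{-r}e_1(\sigma,0)+e_2(\sigma,\epsilon)\big]=\begin{cases}0,&r<b/a-1,\\1,&r>b/a-1.\end{cases}$$

Statement 2) makes Proposition 1 quantitative. Tolerating an out-of-band fraction $\epsilon$ on the HF range costs an LF error floor of $\epsilon^{\,b/a-1+o(1)}$.

Rescaling time changes neither $\alpha_i$ nor $\beta_i$, so we assume $ab=1$ in the proofs. In the right half-plane, define

$$\phi_1(s)=\frac2\pi\arctan\frac as,\qquad\phi_2(s)=\frac2\pi\arctan\frac sb,\qquad\phi_0=1-\phi_1-\phi_2=\frac2\pi\arctan\frac{b-a}{s+1/s}.$$

For $i=0,1,2$, $\mathrm{Re}\,\phi_i$ lies between 0 and 1, with boundary values 1 on $\Omega_i$ and 0 elsewhere. Also, $\phi_0(1)=\theta$ and $\phi_1(1)=\phi_2(1)=(1-\theta)/2$.

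Write $\Pi=\Pi_{[-1,1]}$. If $f_1,f_2$ have the common past $y$, then $h=f_1-f_2$ vanishes for $t<0$. Since $f_1-\Pi h=(f_1-\Pi f_1)+\Pi f_2$, and these two terms are orthogonal,

$$\|y-P_0\Pi h\|^2\le\|f_1\|^2_{\bar\Omega_1}+\|f_2\|^2_{\bar\Omega_2}. \tag{7}$$

We evaluate $P_0\Pi h$ by a contour integral. Let $\hat h=U\hat k$ with scalar $U\in H_\infty$ and $\hat k\in H_2$. For a signal $g$ supported in $t<0$, the function $F(s)=\hat g(-s)^T\hat k(s)$ belongs to $H_1$. Let $\Gamma$ be a circular arc from $-\jmath$ to $\jmath$ in the right half-plane. Then

$$\langle\Pi h,g\rangle=\frac1{2\pi\jmath}\int_\Gamma UF\,ds,\qquad\int_\Gamma|F|\,|ds|\le c_\Gamma\|k\|\|g\|. \tag{8}$$

The inequality is Carleson's embedding theorem [15, Ch. II], since arc length on $\Gamma$ is a Carleson measure. For the identity, Parseval's theorem gives the same integral over the segment $[-\jmath,\jmath]$. Apply Cauchy's theorem to $(UF)(s+\eta)$ and let $\eta\downarrow0$, using convergence in $H_1$ and the embedding.

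**Lemma 4.** Let $\hat h=e^{-N\phi_0}\hat k$ with $\hat k\in H_2$, and let $\kappa_N=e^{-N\theta}/\sqrt{2N\sin\pi\theta}$. As $N\to\infty$, uniformly in $k$,

$$\big\|P_0\Pi h-\kappa_N\hat k(1)e^{t}\mathbf 1_{\{t<0\}}\big\|=o(\kappa_N)\|k\|.$$

In particular, $\|P_0\Pi h\|\le(\frac12+o(1))\kappa_N\|k\|$.

*Proof.* Let $\|k\|=\|g\|=1$, and use (8) on the unit semicircle:

$$\langle\Pi h,g\rangle=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-N\phi_0(e^{\jmath\varphi})}F(e^{\jmath\varphi})e^{\jmath\varphi}d\varphi .$$

On this arc, $\phi_0$ is real and strictly increasing in $|\varphi|$, with

$$\phi_0(e^{\jmath\varphi})=\frac2\pi\arctan\frac{b-a}{2\cos\varphi}=\theta+\frac{\sin\pi\theta}{2\pi}\varphi^2+O(\varphi^4).$$

By (8), the part $|\varphi|>1$ contributes $O(e^{-N\phi_0(e^{\jmath})})=o(\kappa_N)$.

The bound $|F(s)|\le1/(2\,\mathrm{Re}\,s)$ and Cauchy's estimate give $F(e^{\jmath\varphi})e^{\jmath\varphi}=F(1)+O(|\varphi|)$ on $|\varphi|\le1$, uniformly in $k$ and $g$. Laplace's method then gives $\langle\Pi h,g\rangle=\kappa_N(F(1)+o(1))$.

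Since $F(1)=\int_{-\infty}^0g(t)^T\hat k(1)e^tdt$, taking the supremum over $g$ proves the first claim. The second follows from $|\hat k(1)|\le1/\sqrt2$ and $\|e^t\mathbf 1_{\{t<0\}}\|=1/\sqrt2$. ∎

*Proof of statement 1) of Theorem 2.* Let $\tilde w_i$ equal 1 on $\Omega_i$ and $2e^{2N}$ elsewhere. Take $f_1,f_2$ with common past $y$, and put

$$\Sigma=\|f_1\|_{\tilde w_1}^2+\|f_2\|^2_{\tilde w_2},\qquad\hat k=e^{N\phi_0}(\hat f_1-\hat f_2).$$

On $\Omega_0$, we have $|\hat k|^2\le2e^{2N}(|\hat f_1|^2+|\hat f_2|^2)$. On $\Omega_1$, we have

$$|\hat k|^2\le(1+\tfrac12e^{-2N})(|\hat f_1|^2+2e^{2N}|\hat f_2|^2),$$

and symmetrically on $\Omega_2$. Hence $\|k\|^2\le(1+o(1))\Sigma$.

The right side of (7) is at most $e^{-2N}\Sigma$, and $e^{-N}=o(\kappa_N)$. Lemma 4 therefore shows that

$$(\mu_N\tilde w_1,\mu_N\tilde w_2)\ \text{ is selective for some }\ \mu_N=(1+o(1))\kappa_N^2/4. \tag{9}$$

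Now choose $N$ by $2\epsilon e^{2N}=\theta/(1-\theta)$. For $d\in\mathcal D_i(\epsilon)$,

$$\frac{\mu_N\|d\|_{\tilde w_i}^2}{\|d\|^2}\le\frac{\mu_N}{1-\theta}=(1+o(1))\rho(\epsilon). \tag{10}$$

Statement 2) of Lemma 2 gives the upper bound.

For the lower bound, keep this $N$, fix a real unit vector $\xi$, and set

$$\hat k(s)=\frac{\sqrt2\,\xi}{s+1},\qquad\hat h=e^{-N\phi_0}\hat k,\qquad f_1=\Pi_{\Omega_1}h+\tfrac12\Pi_{\Omega_0}h,\qquad f_2=f_1-h. \tag{11}$$

The signals $f_1,f_2$ have a common past $y$. Direct integration gives $\|k\|^2_{\Omega_i}=\phi_i(1)$ for $i=0,1,2$. Hence, for $i=1,2$,

$$\|f_i\|^2_{\Omega_i}=\frac{1-\theta}2,\qquad\|f_i\|^2_{\bar\Omega_i}=\frac{\theta e^{-2N}}4=\epsilon\,\frac{1-\theta}2 .$$

By (7) and Lemma 4,

$$y=\kappa_N\,\xi\, e^t\mathbf 1_{\{t<0\}}/\sqrt2+o(\kappa_N) \tag{12}$$

in norm, so $\|y\|^2=(1+o(1))\kappa_N^2/4$. Lemma 1 with $n_i=(1+\epsilon)(1-\theta)/2$ gives $e_1+e_2\ge(2-o(1))\rho(\epsilon)$, uniformly in $\sigma$. ∎

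*Proof of statement 2) of Theorem 2.* Put $\epsilon=e^{-2N}$ and $\Phi=r\phi_1-\phi_0$. The boundary values of $\mathrm{Re}\,\Phi$ are $r$, $-1$ and $0$ on $\Omega_1$, $\Omega_0$ and $\Omega_2$, respectively. For large $|s|$,

$$\Phi(s)=c/s+O(|s|^{-3}),\qquad c=\tfrac2\pi\big((r+1)a-b\big).$$

*The case $r>b/a-1$.* Here $c>0$. Let $\hat k(s)$ be a real vector multiple of $1-e^{-c/s}$, normalized so that $\|k\|=1$. It belongs to $H_2$ and satisfies $e^{c/s}\hat k(s)=-\hat k(-s)$. Put

$$\hat h(s)=e^{N\Phi(s)}N^{-1/2}\hat k(s/N),\qquad f_1=\Pi_{\Omega_1}h,\qquad f_2=f_1-h.$$

These signals have a common past, $f_1$ is limited to $\Omega_1$, and

$$\|f_1\|^2\le\epsilon^{-r},\qquad\|f_2\|\le1,\qquad\|f_2\|_{\bar\Omega_2}^2<\epsilon.$$

The rescaled spectrum $N^{1/2}\hat f_2(\jmath N\omega)$ is bounded in modulus by $|\hat k(\jmath\omega)|$. For $\omega\ne0$, it converges to $-e^{c/(\jmath\omega)}\hat k(\jmath\omega)=\hat k(-\jmath\omega)$. This is the spectrum of $k(-t)$, which is supported in $t<0$. By dominated convergence, $\|P_0f_2\|\to1$.

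Lemma 1 with $n_1=\epsilon^{-r}$ and $n_2=1$ shows that the infimum is at least $1-o(1)$. The law $\sigma\equiv1$ shows that it is at most 1.

*The case $r<b/a-1$.* Here $c<0$, so there is a real $s_*>0$ with $\Phi(s_*)=-\eta$ and $0<\eta<1$. Let $\Gamma$ be the circular arc through $-\jmath$, $s_*$ and $\jmath$.

The level curves of $\mathrm{Re}\,\phi_1$ and $\mathrm{Re}\,\phi_2$ are circular arcs through $\pm\jmath a$ and $\pm\jmath b$, respectively. The circles through $s_*$ and $\pm\jmath a$, $\pm\jmath$, $\pm\jmath b$ have diameters

$$[-a^2/s_*,\,s_*]\subset[-1/s_*,\,s_*]\subset[-b^2/s_*,\,s_*],$$

so they are nested. The function $\mathrm{Re}\,\phi_1$ is smaller outside the first circle, and $\mathrm{Re}\,\phi_2$ is smaller inside the third. Thus $\mathrm{Re}\,\phi_i\le\phi_i(s_*)$ on $\Gamma$ for $i=1,2$. Since $\Phi=(r+1)\phi_1+\phi_2-1$, we obtain $\mathrm{Re}\,\Phi\le-\eta$ on $\Gamma$.

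Let $\tilde w_1=\epsilon^r$ on $\Omega_1$ and $\tilde w_2=1$ on $\Omega_2$, and let each weight equal $1/\epsilon$ outside its range. For signals with a common past $y$, define $\Sigma$ as before and put $\hat k=e^{-N\Phi}(\hat f_1-\hat f_2)$. On the imaginary axis, $|e^{-N\Phi}|^2\le\min(\tilde w_1,\tilde w_2)$, so $\|k\|^2\le2\Sigma$.

By (7) and (8), $\|y\|^2\le c'\epsilon^\eta\Sigma$ with $c'$ independent of $\epsilon$. The weights $c'\epsilon^\eta\tilde w_i$ are therefore selective. With them, law (4) has $e_1(\sigma,0)\le2c'\epsilon^{r+\eta}$ and $e_2(\sigma,\epsilon)\le4c'\epsilon^\eta$. ∎

**Corollary 1.** For any $I\ge2$ ranges, $\lim_{\epsilon\to0}e^*(\epsilon)$ equals $1/4$ if two of the ranges are adjacent, and equals $0$ otherwise.

*Proof.* Two nonadjacent ranges are contained in a separated LF/HF pair, and increasing the weights preserves selectivity. Apply (9) with $2e^{2N}=1/\epsilon$. It follows that law (4), with suitable weights, has error $o(1)$ on any family of pairwise nonadjacent ranges. This settles the second case.

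In the first case, the lower bound of Theorem 1 applies, because Lemma 1 does not require $I=2$. For the upper bound, number the ranges by increasing frequency. Run (4) separately on the odd and on the even ranges. Choose between the two outputs with the law of Theorem 1 for the two unions, as Remark 1 permits. The total error is at most $1/4+o(1)$. ∎

**Remark 2.** The spectral factors above are irrational, but rational filters suffice for statement 1) of Theorem 2. Construct the weights for the wider ranges with edges $a'=a+N^{-2}$ and $b'=1/a'$. The estimates in Lemma 4 are uniform for $a'$ near $a$, so the asymptotics are unchanged. By Weierstrass' theorem, each weight has an even rational majorant that exceeds it by a factor of at most $1+1/N$ on the original range, and exceeds its maximum by at most that factor everywhere. These majorants satisfy (9) and (10). Their orders depend on $\epsilon$.

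### E. Closed-loop performance

Let $I=2$ and $\Delta=G_1-G_2$. For an arbitrary causal controller $d\mapsto u$ applied to (1), switching or not, define

$$J(\epsilon)=\max_{i=1,2}\ \sup_{d\in\mathcal D_i(\epsilon)}\frac{\|z-G_id\|^2}{\|d\|^2}.$$

**Theorem 3.** The following statements hold.

1) If the ranges share an edge $\varpi$ and $0<\epsilon\le1/2$, every causal controller has
$$J(\epsilon)\ge\tfrac12|\Delta(\jmath\varpi)|^2e^*(\epsilon).$$

2) For the ranges of Theorem 2, uniformly over causal controllers as $\epsilon\to0$,
$$J(\epsilon)\ge\big(\tfrac12|\Delta(\sqrt{ab})|^2-o(1)\big)\rho(\epsilon).$$

3) For the same ranges, there are switching controllers with access to $d$, tuned to $\epsilon$, such that
$$J(\epsilon)\le(2c_K^2+o(1))\rho(\epsilon),\qquad\|z\|\le(\|G_1\|_\infty+c_K)\|d\|\ \text{ for every }d.$$
The constant $c_K$ depends only on the plant and the two gains.

*Proof of statements 1) and 2).* Use the disturbances $d_1^T,d_2^T$ from the proof of Lemma 1. They produce the same output $z$ on $[0,T]$. By the triangle inequality,

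$$\|P_T\Delta d_1^T\|\le\sqrt{J(\epsilon)}\,\big(\|d_1^T\|+\|d_2^T\|\big).$$

Letting $T\to\infty$ gives $J(\epsilon)\ge\|P_0\Delta y\|^2/(\sqrt{n_1}+\sqrt{n_2})^2$.

For statement 1), use (6) with $\psi=\pi/4$ and $\sin^2\zeta\uparrow\epsilon$, together with the last part of Lemma 3.

For statement 2), use (11), with $\xi$ a leading right singular vector of the real matrix $\Delta(1)$. On $t<0$, the response of $\Delta$ to $\xi e^t$ is $\Delta(1)\xi e^t$. Hence (12) gives $\|P_0\Delta y\|=(|\Delta(1)|+o(1))\kappa_N/2$, and the bound follows. In the original time scale, the point $s=1$ is $s=\sqrt{ab}$.

*Proof of statement 3).* Use law (4) with the weights in (9)–(10), and apply

$$\dot x_2=A_2x_2+B_1d,\quad x_2(0)=0,\qquad v=(K_2-K_1)x_2,\qquad u=K_1x+\mathbf 1_{\{\sigma=2\}}v.$$

Define

$$H=(C+D_2K_1)(sI-A_1)^{-1}B_2+D_2,\qquad V=(K_2-K_1)(sI-A_2)^{-1}B_1,$$

and let $c_K=\|H\|_\infty\|V\|_\infty$. Then $z=G_1d+H(\mathbf 1_{\{\sigma=2\}}v)$, which gives the bound for every $d$.

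If $\sigma\equiv2$, then $x=x_2$. This shows that $G_2=G_1+HV$. Therefore $z-G_id=\pm H(\mathbf 1_{\{\sigma\ne i\}}v)$ for $i=1,2$. By causality of $V$,

$$\|z-G_id\|^2\le\|H\|_\infty^2\|P_{\bar t_i}v\|^2\le c_K^2E(\bar t_i).$$

Statement 1) of Lemma 2 and (10) complete the proof. ∎

**Remark 3.** The controller in statement 3) switches an auxiliary signal, rather than the gain in $u=K_\sigma x$. Since $\sigma$ depends only on $d$, the closed loop is a stable linear system with an $L_2$ input, and no assumption on sliding motion is needed. It approaches the in-band performance of both gains while its overall gain stays bounded independently of $\epsilon$. When $\Delta(\sqrt{ab})\ne0$, statement 2) shows that its rate of approach in the index $J$ cannot be improved.

## IV. Numerical Example

The aircraft benchmark of [3] divides the frequency axis at 1 and 10 rad/s. The numbers below are evaluations of the formulas above, not simulations.

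If all three ranges are used, LF and MF are adjacent. By the lower bound in Theorem 1, every switching law has a worst-case error of at least $0.400$ at dominance degree $0.9$, and at least $0.299$ at dominance degree $0.99$. By Corollary 1, the optimal error tends to exactly $0.25$.

The simulations in [3] use only the LF and HF gains, so that $a=1$ and $b=10$. Table I compares this gap with two narrower ones.

**Table I.** Constants in Theorem 2.

| $b/a$ | $\theta$ | $c_\theta$ | floor exponent $b/a-1$ |
|---|---|---|---|
| 2 | 0.216 | 0.78 | 1 |
| 4 | 0.410 | 0.68 | 3 |
| 10 | 0.610 | 0.79 | 9 |

With the plant data and the gains $K_{f_1},K_{f_3}$ printed in [3],

$$G_1(\sqrt{10})\approx(0.021,\ 0.206,\ 0.040)^T,\qquad G_2(\sqrt{10})\approx(5.039,\ -0.556,\ -0.110)^T.$$

Thus $|\Delta(\sqrt{10})|^2\approx25.8$. By Theorem 3, every causal controller has $J(\epsilon)\ge10\,\epsilon^{\theta}/\ln(1/\epsilon)$ for sufficiently small $\epsilon$, with $\theta\approx0.610$. The controller in statement 3) attains this order.

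These bounds do not conflict with the good behavior reported in [3] for persistent sums of sinusoids. The disturbances used here are transients whose beginning fits both ranges.

## V. Conclusion

We have determined the best worst-case accuracy of causal frequency-dependent switching, exactly for two adjacent ranges and with its sharp asymptotic constant for a separated LF/HF pair. Accumulated energy functions attain these limits, and no fixed law becomes exact on two ranges as the dominance degree tends to one. The sharp rate for separated configurations with an MF range, and the best constant in the closed-loop bound, remain open.
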